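\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Convergence Proof for the Distributed Adaptive Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for a theorem of Lin and Ren: over a switching connected graph, their adaptive gradient algorithm brings single-integrator agents to consensus in finite time and minimizes a sum of differentiable convex functions. Each gain is a clock that runs while its edge is in disagreement, so the coupling can be weaker than any given level only for a finite total time. Two scalar differential inequalities then yield the theorem, and show in addition that the agents converge to a single minimizer. The argument also applies to double-integrator agents. Two examples delimit the sense in which consensus is reached in finite time.

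\noindent{\bf Keywords}: Distributed optimization, Finite-time consensus, Adaptive gains, Exact penalty
\end{abstract}

\section{Introduction}
In distributed optimization, a network of agents must agree on a minimizer of a sum of functions, although each agent knows only one summand. Signum-type coupling is useful here because it can enforce exact agreement with a finite gain. For example, articles \cite{LRSF,LRF} combined such coupling with local gradient descent in continuous time, and article \cite{WR} recently studied a fixed-gain version on the rotation group. Articles \cite{BBJ,ZYB,LZLH} treated the coupling as a subgradient of an exact penalty. Since the required gain depends on global data, it is natural to tune it online. Continuing \cite{LRF}, Lin and Ren \cite{LR} let the gain of an edge grow at unit rate while its endpoints disagree. Their main result \cite[Theorem 1]{LR} asserts finite-time consensus and asymptotic optimality without any bound on the gradients.

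The proof in \cite{LR} first confines the agents to a bounded set. It then cuts the time axis into intervals of agreement and disagreement, and distinguishes two cases according to the total length of the latter. The harder case is referred to a proof in \cite{LRF}; its double-integrator version, written out in \cite{LR}, is an induction that spreads unbounded gains from edge to edge. A separate perturbation argument for the average state gives optimality. We are not aware of another proof of this theorem.

Here the invariant set, the case distinction, the induction and the perturbation argument are replaced by one estimate, (\ref{clock}) below, on the total time during which the coupling is weak. This estimate needs no bound on the states, and it makes no difference whether the gains stay bounded. The remaining ingredients are known. The identity (\ref{sym}) and the use of the distance to a minimizer are taken from \cite{LR}. Inequality (\ref{penalty}) is the usual exact penalty bound; compare \cite[Theorems 1 and 2]{ZYB}. The passage from a cluster point to a limit is the argument of Opial \cite{Opial}, applied to gradient flows by Bruck \cite{Bruck}. The last step is the reaching argument of sliding mode control.

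Notations. $\|\cdot\|$ is the Euclidean norm; $|S|$ is the Lebesgue measure of $S\subset\mathbb{R}$; $x=(x_1,\ldots,x_n)\in\mathbb{R}^{mn}$ stacks vectors $x_i\in\mathbb{R}^m$; $C=\{x: x_1=\cdots=x_n\}$ is the consensus subspace; $P$ is the orthogonal projection onto $C$; and $\delta(x)=\|x-Px\|$ is the distance from $x$ to $C$. Relations involving time derivatives hold for almost every $t$.

\section{Preliminaries}
This section collects the facts needed about graphs, discontinuous equations and convex functions.

The agents $1,\ldots,n$ are the nodes of an undirected graph $\mathcal{G}(t)$, which is piecewise constant and right-continuous in $t$. Its edge set $\mathcal{E}(t)$ consists of unordered pairs, and $N_i(t)=\{j:\{i,j\}\in\mathcal{E}(t)\}$.

Let $h(t,y)$ be measurable, locally bounded, and continuous in $y$ off a closed null set $M$. A \emph{Filippov solution} of $\dot y=h(t,y)$ is a locally absolutely continuous function whose derivative lies, almost everywhere, in the convex hull of the limit points of $h(t,y')$ as $y'\to y(t)$ with $y'\notin M$. Such a solution exists locally from every initial condition \cite[Ch.~2]{Fil}.

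The derivative of a locally absolutely continuous function vanishes almost everywhere on the zero set of the function. Indeed, a zero with nonzero derivative is isolated, and there are only countably many isolated zeros.

\begin{lemma}\label{coercive}
If $g:\mathbb{R}^m\to\mathbb{R}$ is convex and differentiable and $\{s:\nabla g(s)=0\}$ is nonempty and bounded, then $g(s)\to+\infty$ as $\|s\|\to\infty$.
\end{lemma}
\noindent\textbf{Proof:} The given set is the set of minimizers. Take a minimizer $s_0$ and a sphere $\|s-s_0\|=R$ that contains none. On this sphere $g\geq g(s_0)+\epsilon$ for some $\epsilon>0$. By convexity, $g(s)\geq g(s_0)+\epsilon\|s-s_0\|/R$ outside it. \hfill$\blacksquare$

\section{Distributed Optimization Problem}
Agent $i$ has the dynamics
\begin{equation}\label{single}
\dot x_i=u_i,\qquad x_i,u_i\in\mathbb{R}^m,
\end{equation}
and knows a convex differentiable function $f_i:\mathbb{R}^m\to\mathbb{R}$. The team problem is
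\begin{equation}\label{problem}
\text{minimize}\quad f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad x\in C.
\end{equation}
The assumptions are those of \cite{LR}.

\begin{assumption}\label{A1}
For every $i$, the zero set of $\nabla f_i$ is nonempty and bounded.
\end{assumption}
\begin{assumption}\label{A2}
Consecutive switching times of $\mathcal{G}(t)$ are at least $d_w>0$ apart.
\end{assumption}

By Assumption \ref{A1} and Lemma \ref{coercive}, the continuous function $\sum_if_i(s)$ attains its minimum. Thus the solution set $Z\subset C$ of (\ref{problem}) is nonempty. At every $z\in Z$, the gradient $\nabla f(z)$ is orthogonal to $C$.

\section{Main Results}
\subsection{Single-Integrator Multi-Agent Systems}
The algorithm of \cite{LR} uses gains $q_{ij}=q_{ji}$ with $q_{ij}(0)=0$:
\begin{align}
u_i&=\sum_{j\in N_i(t)}q_{ij}\frac{x_j-x_i}{\|x_j-x_i\|}-\nabla f_i(x_i),\label{alg}\\
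\dot q_{ij}&=\begin{cases}\operatorname{sgn}\|x_j-x_i\|,&\{i,j\}\in\mathcal{E}(t),\\0,&\text{otherwise.}\end{cases}\label{gain}
\end{align}
By a \emph{solution} we mean a locally absolutely continuous pair $(x,q)$ with $q(0)=0$ such that
\begin{gather}
\dot x=c-\nabla f(x),\qquad c_i=\sum_{j\in N_i(t)}q_{ij}\xi_{ij},\label{solx}\\
0\leq\dot q_{ij}\leq1,\qquad \dot q_{ij}=1\ \text{ if }\{i,j\}\in\mathcal{E}(t)\text{ and }x_i\neq x_j,\label{solq}
\end{gather}
where $\xi_{ij}=-\xi_{ji}$, $\|\xi_{ij}\|\leq1$, and $\xi_{ij}=(x_j-x_i)/\|x_j-x_i\|$ whenever $x_i\neq x_j$.

\begin{remark}\label{sense}
In \cite[Remark 1]{LR} the closed loop is understood in the Filippov sense. Every Filippov solution $(x,q)$ is a solution as defined above: the conditions hold off the null set of states in which two agents coincide, and they survive limits and convex combinations. Since that null set is discarded, a Filippov solution has $\dot q_{ij}=1$ whenever $\{i,j\}\in\mathcal{E}(t)$, even if $x_i=x_j$. One may instead read (\ref{gain}) literally, so that $q_{ij}$ is frozen while $x_i=x_j$, as the proof in \cite{LR} does. Condition (\ref{solq}) covers both readings.
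\end{remark}

\begin{theorem}\label{T1}
Let $\mathcal{G}(t)$ be undirected and connected for all $t$, let every $\nabla f_i$ be continuous, and let Assumptions \ref{A1} and \ref{A2} hold. Then every maximal solution of (\ref{single}) with (\ref{alg}) and (\ref{gain}) is defined on $[0,\infty)$, and:
\begin{itemize}
\item[(i)] $x(t)$ converges to a solution $z^*\in Z$ of (\ref{problem});
\item[(ii)] consensus is reached in finite time, and in fact $|\{t:x(t)\notin C\}|<\infty$;
\item[(iii)] for a Filippov solution, $x(t)\in C$ for all sufficiently large $t$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof:} Write $\delta=\delta(x(t))$. Pairing the two terms of each edge gives, for every $y\in C$,
\begin{equation}\label{sym}
(x-y)^Tc=-D,\qquad D:=\sum_{\{i,j\}\in\mathcal{E}(t)}q_{ij}\|x_i-x_j\|\geq0.
\end{equation}
For $K>0$, let $B_K=\{t:D<K\delta\}$ and let $\chi_K$ be its indicator function, so that $K\delta-D\leq K\delta\chi_K$.

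\emph{Step 1: the coupling is weak only for a finite total time.} By connectivity,
\[
\delta\leq\|x-(x_1,\ldots,x_1)\|\leq\sqrt n\sum_{\{i,j\}\in\mathcal{E}(t)}\|x_i-x_j\|.
\]
Hence at each $t\in B_K$ some edge $\{i,j\}\in\mathcal{E}(t)$ has $x_i\neq x_j$ and $q_{ij}<\sqrt nK$. By (\ref{solq}), this gain is then growing at unit rate, and it never decreases. So each pair can play this role for a total time of at most $\sqrt nK$, and
\begin{equation}\label{clock}
|B_K|\leq\binom n2\sqrt n\,K<\infty.
\end{equation}

\emph{Step 2: convergence.} Fix any $z\in Z$, and put $r=\|x-z\|\geq\delta$ and $K=\|\nabla f(z)\|+1$. Since $\nabla f(z)\perp C$, convexity gives $f(x)-f(z)\geq\nabla f(z)^T(x-Px)\geq-(K-1)\delta(x)$. Thus, for all $x\in\mathbb{R}^{mn}$,
\begin{equation}\label{penalty}
\Phi(x):=f(x)-f(z)+K\delta(x)\geq\delta(x)\geq0.
\end{equation}
In particular, $\Phi(x)=0$ forces $x\in C$ and $f(x)=f(z)$, that is, $x\in Z$. By (\ref{sym}) and convexity,
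\begin{equation}\label{rdot}
r\dot r=-D-(x-z)^T\nabla f(x)\leq K\delta-D-\Phi(x)\leq Kr\chi_K-\Phi(x).
\end{equation}
Therefore $\dot r\leq K\chi_K$; where $r=0$ this holds because $\dot r=0$. By (\ref{clock}), $x$ is bounded. As $q_{ij}(t)\leq t$, the solution has bounded speed on bounded intervals, so it can be continued past any finite time and is defined on $[0,\infty)$.

The function $r(t)-K\int_0^t\chi_K$ is nonincreasing and bounded below, so $r(t)$ has a limit. Integrating (\ref{rdot}) gives $\int_0^\infty\Phi(x(t))\,\mathrm{d}t<\infty$. Hence $x(t)$ has a cluster point $z^*$, as $t\to\infty$, with $\Phi(z^*)=0$, and so $z^*\in Z$. Since $z\in Z$ was arbitrary, $\|x(t)-z^*\|$ also has a limit, which must be $0$. This proves (i).

\emph{Step 3: consensus.} Put $L=1+\sup_t\|\nabla f(x(t))\|$, which is finite because $x$ is bounded. By (\ref{sym}) with $y=Px$,
\begin{equation}\label{ddot}
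\delta\dot\delta=(x-Px)^T\dot x\leq-D+(L-1)\delta\leq(L\chi_L-1)\delta.
\end{equation}
So $\dot\delta\leq L\chi_L-1$ where $\delta>0$, while $\dot\delta=0$ where $\delta=0$. Integration gives
\[
|\{t:\delta>0\}|\leq\delta(x(0))+L|B_L|<\infty,
\]
which is (ii).

Finally, by Assumption \ref{A2}, an edge that is present at arbitrarily late times is present for an infinite total time. Along a Filippov solution its gain therefore tends to infinity (Remark \ref{sense}). Hence eventually all edges of $\mathcal{G}(t)$ have $q_{ij}\geq\sqrt nL$, and $\chi_L=0$ by Step 1. From then on $\delta$ is nonincreasing. It reaches $0$ by (ii) and stays there, which is (iii). \hfill$\blacksquare$

\begin{remark}
Parts (i) and (iii) contain \cite[Theorem 1]{LR}, with consensus maintained after a finite time. Parts (i) and (ii) hold for frozen gains too, whereas (iii) is false for them (Example \ref{E1}). The proof in \cite{LR} concludes with convergence of the objective value, while (i) gives convergence of the states. Moreover, (i) and (ii) use Assumption \ref{A1} only through $Z\neq\emptyset$, and they need only measurable switching in place of Assumption \ref{A2}.
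\end{remark}

\subsection{Double-Integrator Multi-Agent Systems}
Article \cite{LR} also considers agents $\dot x_i=v_i$, $\dot v_i=u_i$. With a damping gain $p>0$, $a=p/2$ and $w_i=x_i+v_i/a$, the algorithm is
\begin{equation}\label{alg2}
u_i=-pv_i+\sum_{j\in N_i(t)}q_{ij}\frac{w_j-w_i}{\|w_j-w_i\|}-\nabla f_i(w_i),
\end{equation}
and the gains still follow (\ref{gain}), which involves the positions. A solution is now required to satisfy (\ref{solq}) and
\begin{equation}\label{solw}
\dot x=v=a(w-x),\qquad a\dot w=c-\nabla f(w)-av,
\end{equation}
where $c$ is formed as in (\ref{solx}) from $w$ in place of $x$. Remark \ref{sense} applies with the null set enlarged by the states in which two of the $w_i$ coincide.

\begin{theorem}\label{T2}
Under the hypotheses of Theorem \ref{T1}, every maximal solution of the double-integrator system with (\ref{alg2}) and (\ref{gain}) is defined on $[0,\infty)$ and satisfies $x(t)\to z^*$ and $v(t)\to0$ for some $z^*\in Z$. Statements (ii) and (iii) hold for $w$ in place of $x$.
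\end{theorem}

\noindent\textbf{Proof:} Form $D$, $\delta$ and $\chi_K$ from $w$. Almost everywhere on $\{t:x_i=x_j\}$ we have $v_i=v_j$, and hence $w_i=w_j$. So (\ref{solq}) holds with $w$ in place of $x$, and Step 1 is unchanged.

Take $z$, $K$ and $\Phi$ as in Step 2, and let $r=(\|x-z\|^2+\|w-z\|^2)^{1/2}\geq\delta$. By (\ref{solw}),
\[
ar\dot r=-\|v\|^2-D-(w-z)^T\nabla f(w)\leq Kr\chi_K-\Phi(w)-\|v\|^2.
\]
As in Step 2, the solution is bounded and global, $r$ has a limit, and $\Phi(w)+\|v\|^2$ is integrable. Thus $(w,v)$ has a cluster point $(z^*,0)$ with $z^*\in Z$, and $(z^*,z^*)$ is a cluster point of $(x,w)$. The choice $z=z^*$ gives $r\to0$, so $x\to z^*$ and $v\to0$.

With $L=1+\sup_t\|\nabla f(w)+av\|$, inequality (\ref{ddot}) becomes $a\delta\dot\delta\leq(L\chi_L-1)\delta$. The rest of Step 3 applies to $a\delta$. \hfill$\blacksquare$

\begin{remark}
As printed, \cite[Theorem 2]{LR} repeats the single-integrator statement, although its proof concerns (\ref{alg2}). For that system, finite-time consensus cannot be claimed for the positions (Example \ref{E2}). This is why Theorem \ref{T2} states it for $w$.
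\end{remark}

\section{Examples}
The following examples are not used in the proofs; they show that the restrictions in the two theorems are necessary. Both have $n=2$, $m=1$ and one fixed edge with gain $q$.

\begin{example}[With frozen gains, consensus can be lost infinitely often]\label{E1}
Let $I_k=(k,k+2^{-k})$ for $k\geq1$. Put $e(t)=(t-k)^2(k+2^{-k}-t)^2$ on $I_k$ and $e(t)=0$ elsewhere, and define
\[
q(t)=\Big|[0,t]\cap\bigcup_kI_k\Big|,\qquad x_2(t)=\int_t^\infty(1-q(s))\,\mathrm{d}s,\qquad x_1=x_2+e.
\]
The integral converges because $0<1-q(s)\leq2^{1-k}$ for $s\geq k$. The function $e$ is continuously differentiable, and on $I_k$ we have $|\dot e|<2^{-k}<1-q$ and $\ddot e\geq-4^{-k}$. Hence $x_1$ decreases strictly to $0$, and $g=1-2q-\dot e$ is continuous and nonincreasing, with $g(0)=1$ and limit $-1$.

Define $f_1'(x_1(t))=g(t)$, extended by $-1$ on $(-\infty,0]$ and by $1$ on $[x_1(0),\infty)$, and let $f_2'(s)=\min\{1,s+1\}$. Both derivatives are continuous and nondecreasing, with nonempty bounded zero sets, so the hypotheses of Theorem \ref{T1} hold. Moreover,
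\[
\dot x_1=-q-f_1'(x_1),\qquad\dot x_2=q-f_2'(x_2),\qquad\dot q=\operatorname{sgn}\|x_1-x_2\|.
\]
Since $x_1\geq x_2$, this is a solution with $\xi_{12}=-1$, and it obeys (\ref{gain}) literally. The agents disagree on every $I_k$.
\end{example}

\begin{example}[Double-integrator positions may never agree]\label{E2}
Let $p=2$ and $f_1(s)=f_2(s)=s^2/2$, and start from rest with $x_1(0)-x_2(0)=1$. Along any solution, $e=x_1-x_2$ and $\omega=w_1-w_2$ satisfy
\[
\dot e=\omega-e,\qquad\dot\omega=e-2\omega+2q\xi_{12},\qquad e(0)=\omega(0)=1.
\]
If $e>0$ and $\omega<0$, then $\xi_{12}=1$ and $\dot\omega>0$. So, as long as $e>0$, we have $\omega\geq0$ and $\dot e\geq-e$. It follows that $e(t)\geq\exp(-t)>0$ for all $t$.
\end{example}

\section{Conclusions}
In this paper, the convergence theorem of Lin and Ren was derived from a bound on the total time during which the adaptive coupling is weak. Applied to the distance from a minimizer, the bound gave boundedness and convergence to an optimal point. Applied to the distance from the consensus subspace, it gave consensus in finite time. The same three steps covered double-integrator agents.

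\end{document}
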